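# The Price of Prediction Error in Active Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model trained offline can simulate outcomes that an agent has not yet seen. We determine how much reward is lost, relative to the Bayes-optimal agent, when that model has excess log-loss $\varepsilon\le1$. Existing reductions bound the loss over $T$ rounds by $O(T\sqrt\varepsilon)$. For $K$-armed bandits we show that the minimax answer is $\Theta(\sqrt{KT\varepsilon})$.

More generally, the horizon can be replaced by the regret $R$ of learning from scratch. The loss is $O(R\sqrt{\varepsilon\log(e/\varepsilon)})$ in a setting that includes contextual bandits and episodic reinforcement learning. The logarithm cannot be removed in general, and $\sqrt\varepsilon$ times the minimax regret is a lower bound for every environment class once two side-information actions are added. The model need not be exchangeable or Bayesian. For independent binary arms, a polynomial-time algorithm that only samples from the model has regret at most $4.31$ times the Bayes-optimal regret, plus $O(\sqrt{KT\varepsilon})$.

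## 1 Introduction

Cai, Namkoong, Russo and Zhang (2024) proposed that next-outcome prediction is enough to drive exploration. Their agent fills in a table of missing outcomes by autoregressive generation and plays the arm that looks best. If the model has excess log-loss $\varepsilon$ on the whole table, their bound on cumulative regret is

$$\sqrt{KT\log(K)/2}\;+\;T\sqrt{\varepsilon/2}.$$

This leaves the value of the model unsettled, for two reasons. An agent that discards the model already has regret $O(\sqrt{KT})$, so the second term is tolerable only when $\varepsilon$ is of order $K/T$ or less. Also, the purpose of a model is to do much better than $\sqrt{KT}$ when prior information permits. The natural benchmark is therefore the Bayes-optimal agent, which knows the true task distribution and uses it perfectly.

> How close to Bayes-optimal exploration can an agent come, given only a sequence model with excess offline loss $\varepsilon$?

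When actions do not affect observations, the classical answer is $O(\sqrt{T\varepsilon})$ (Merhav and Feder, 1998). That argument compares two predictors on the same data. It does not apply to exploration, where agents with different beliefs collect different data. We show that the square-root dependence on $T$ holds nonetheless.

**Our approach.** We use the model as a simulator and choose a policy that minimizes *clipped* regret on generated tasks. We deploy this policy alongside a second learner, which takes over whenever the policy appears to be far behind.

**Outline.** Section 2 explains the argument and lists the contributions. Sections 3 and 4 define the problem and the algorithm. Section 5 states the results, and Section 6 discusses earlier work. Complete proofs are in the appendices.

## 2 Key ideas: Near-optimal explorers are insensitive to model error

### 2.1 Removing the horizon

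A change of distribution of size $\varepsilon$ moves the mean of a random variable by roughly $\sqrt\varepsilon$ times its standard deviation, plus $\varepsilon$ times its range. Regret can be as large as $T$, and bounding both quantities by $T$ gives the existing penalty. We improve each in turn, informally and for $K$ arms.

First, *regret can be capped cheaply*. To notice that a policy has lost $u$ in total, it suffices to know the best mean reward to accuracy $u/T$. This costs regret $c(u)\lesssim KT/u$. An arm contributes substantially to $c(u)$ only when its gap is near $u/T$, so in fact $\int c(u)\,du\lesssim KT$.

Second, *a good policy cannot benefit much from being capped*. Let $\rho$ be the regret of a nearly Bayes-optimal policy. Then $\mathbb E(\rho-u)_+$ cannot much exceed $c(u)$, or the capped policy would beat the optimum. Integrating over $u$ gives $\mathbb E\rho^2\lesssim KT$.

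With a cap at $B$, the total loss is thus about $KT/B+\sqrt{KT\varepsilon}+\varepsilon B$. Optimizing $B$ gives $\sqrt{KT\varepsilon}$.

### 2.2 Our contributions

1. **A sharp reduction from exploration to prediction.** Theorem 1 is an oracle inequality for any sequence model and any policy class. It gives excess regret $O(\sqrt{KT\varepsilon})$ for bandits (Theorem 2) and $O(R\sqrt{\varepsilon\log(e/\varepsilon)})$ in general (Theorem 3). The accuracy needed to make the excess a fixed fraction of the from-scratch regret no longer depends on the horizon.

2. **Matching lower bounds.** The bandit rate is optimal even for independent Bernoulli arms (Theorem 5). Theorem 6 gives a lower bound for every environment class with two added queries. Proposition 3 shows that the logarithm is sometimes necessary.

3. **Unknown classes, logged data and computation.** The reduction covers contextual bandits whose reward class is unknown (Corollary 1) and models trained on confounded logs (Corollary 2). It has a polynomial-time version for independent binary arms (Theorem 4).

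## 3 Preliminaries: Decision-making with a generative model

Actions and outcomes lie in finite sets of arbitrary size. Outcome $y$ has a known reward $r(y)\in[0,1]$. An *environment* $\theta$ assigns an outcome distribution $P_\theta(\cdot\mid a)$ to each action. A *task* $(Z,\theta)$ is drawn from $p^*$, and the agent sees only the prior information $Z$.

**Assumption 1 (Repeatable rounds).** Given $(Z,\theta)$ and the past, action $a$ produces an outcome with law $P_\theta(\cdot\mid a)$.

This is the conditionally i.i.d. form of exchangeability, which is somewhat stronger than exchangeability of finite rows. We allow arbitrary dependence across actions. In a contextual bandit an action is a map from contexts to arms. In episodic reinforcement learning it is a policy for one episode.

**Objective.** Let $\mu_a$ be the mean reward of action $a$ under $\theta$, and let $v=\max_a\mu_a$. For a policy $\pi$ that plays $A_1,\dots,A_T$, define

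$$\rho_\pi=\sum_{t=1}^T(v-\mu_{A_t}),\qquad \mathrm{OPT}=\inf_\pi\mathbb E\rho_\pi,\qquad \mathrm{Exc}(\pi)=\mathbb E\rho_\pi-\mathrm{OPT}.$$

The *excess regret* $\mathrm{Exc}(\pi)$ is the expected reward lost relative to the Bayes-optimal agent.

**Tables.** Given $Z$, the model $\hat p$ generates a table of potential outcomes, on which any policy can be run.

- For $K$-armed bandits, the table has $K$ rows of length $T$. The $k$th play of an arm reads the $k$th entry of its row.
- For other problems, the table has $4T$ columns, and round $t$ reads column $t$. A column determines an outcome for every action. For example, it may hold a context and one outcome per arm. Real columns are i.i.d. given the task.

We assume nothing about the structure of generated tables. The model's *excess log-loss* is the KL divergence from the real law of $(Z,\text{table})$ to the generated law. In the notation of Cai et al., it equals $K\{\ell(\hat p)-\ell(p^*)\}$.

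Throughout, $\varepsilon$ is an upper bound on this loss. Theorems 1–3 use only the weaker condition

$$\mathrm{Hel}^2(\text{real},\text{generated})\le\varepsilon,\qquad \mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le \mathrm{KL}(P\|Q).$$

The symbols $C$, $C_0$ and $\lesssim$ refer to universal constants.

## 4 Active exploration via clipped planning and guarded deployment

### 4.1 Planning on generated tables

A generated table has no underlying $\theta$, so regret needs an observable substitute. The *shortfall* $S_\pi$ is a benchmark minus the total reward of $\pi$.

For bandits, the benchmark is the largest total reward of a row. For other problems, run $\pi$ on the first $T$ columns and a fresh copy of a baseline learner on each of the other three blocks. The benchmark is the largest of the three baseline totals.

Given $B>0$, the planning objective is

$$J_B(\pi)=\mathbb E_{\hat p}\big[\max\{-2B,\min\{S_\pi,2B\}\}\big].$$

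Clipping stops the planner from chasing large payoffs on rare events that the model may have invented.

### 4.2 Guarding the policy

A *monitor* is a policy that reports an estimate $U_n\in(-\infty,\infty]$ of $v$ after each number $n<T$ of its own rounds. Let $m_n$ be its regret over its first $n$ rounds, and put $L=T\max_n(v-U_n)_+$.

**Definition 1.** Fix $\gamma>0$. Let $\nu$ be the first $n$ with $U_n\le v+\gamma$, or the full run length if there is none. The monitor has *resolution* $\gamma$ and *cost* $c$ if

$$\mathbb E m_\nu\le c,\qquad \mathbb E[L+m_T\mid Z,\theta]\le(1+\zeta)\gamma T,$$

for some $\zeta(Z,\theta)\ge0$ with $\mathbb E\zeta\le\varepsilon$.

The slack $\zeta$ is needed only when the monitor itself uses the model.

**Algorithm 1 (The guarded policy $G_u(\pi)$).** Take a monitor of resolution $u/(128T)$. Run it and $\pi$ as separate threads, each seeing only $Z$ and its own outcomes. Suppose $\pi$ has played $s$ rounds with total reward $W_s$, and the monitor has played $n$ rounds.

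1. If $s\ge1$ and $sU_n>W_s+u$, the monitor plays the next round.
2. Otherwise $\pi$ plays the next round.

**Algorithm 2 (Plan and guard).** Find $\hat\pi$ with $J_B(\hat\pi)\le\inf_\pi J_B(\pi)+\eta$, and deploy $G_{B/2}(\hat\pi)$.

## 5 Exploration with approximate sequence models

### 5.1 Theory Part I: A general reduction

The first result formalizes capping. Let $M$ be the largest absolute difference, over prefixes of a run of $\pi$, between the total reward and the sum of the means $\mu_{A_t}$. Doob's inequality gives $\mathbb EM^2\le T$.

**Proposition 1.** For any policy $\pi$ and $u\ge2$, if the monitor has cost $c(u)$, then

$$\mathbb E\rho_{G_u(\pi)}\le\mathbb E\min\{\rho_\pi,2u\}+\frac{u}{128}\,\mathbb P(\rho_\pi>u/4)+c(u)+2\,\mathbb E[M;M>u/4]+\varepsilon u.$$

**Definition 2.** A pair $(\Lambda,B)$ is *admissible* if there is $u_0\ge2$, with $4u_0\le B$ and $\max\{T,u_0^2\}\le\Lambda$, such that:

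1. For each $u\in[u_0,B/2]$ there is a monitor of resolution $u/(128T)$ and cost $c(u)$. These costs satisfy $\int_{u_0}^{B/2}c(u)\,du\le\Lambda$ and $Bc(B/2)\le\Lambda$.
2. The noise $\xi_\pi=S_\pi-\rho_\pi$ has a mean $b$ that does not depend on $\pi$, and $\mathbb E\min\{\xi_\pi^2,B|\xi_\pi|\}\le\Lambda+\varepsilon B^2$.

For an admissible pair, write $D=\Lambda/B+\varepsilon B$. The next result bounds the second moment of any policy's capped regret by its suboptimality.

**Proposition 2.** For any $\pi$, let $X=\min\{\rho_\pi,B\}$ and $e_\pi=\mathbb EX-\mathrm{OPT}$. Then

$$\mathbb EX^2\le8B(e_\pi)_++160BD,\qquad e_\pi\ge-40D.$$

**Theorem 1 (Reduction).** If $(\Lambda,B)$ is admissible, then for all policies $\pi$ and $\pi_0$,

$$\mathrm{Exc}\big(G_{B/2}(\pi)\big)\le\underbrace{6\big(J_B(\pi)-J_B(\pi_0)\big)_+}_{\text{planning error}}+\underbrace{9\,\mathrm{Exc}(\pi_0)}_{\text{comparator}}+\underbrace{C(\Lambda/B+\varepsilon B)}_{\text{price of model error}}.$$

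Taking $\pi_0$ Bayes-optimal removes the middle term. If the planner searches only a restricted class, such as a neural architecture, take $\pi_0$ to be the best policy in that class.

### 5.2 Theory Part II: The horizon is replaced by the regret of learning from scratch

**Theorem 2 (Bandits).** Consider any $K$-armed task distribution and any model. For every $B\ge C_0\sqrt{KT}$, Algorithm 2 satisfies

$$\mathrm{Exc}\le6\eta+C\,(KT/B+\varepsilon B).$$

For $\varepsilon\in(0,1]$, the choice $B=C_0\sqrt{KT/\varepsilon}$ gives $\mathrm{Exc}\le6\eta+C\sqrt{KT\varepsilon}$.

For general problems, a *baseline of rate $R\ge\sqrt T$* is a family of policies, one for each horizon $n\le T$. The $n$th must have expected regret, given $(Z,\theta)$, at most

$$(1+\zeta_n)R\sqrt{n/T},\qquad\text{where }\zeta_n\ge0,\ \ \mathbb E\zeta_n\le\varepsilon.$$

A worst-case regret bound $an^\alpha$ with $a\ge1$ and $\alpha\ge1/2$ qualifies, with $R=aT^\alpha$ and $\zeta_n=0$.

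**Theorem 3 (General problems).** Given a baseline of rate $R$ and $\varepsilon\in(0,1]$, Algorithm 2 with $B=C_0R\sqrt{\log(e/\varepsilon)/\varepsilon}$ satisfies

$$\mathrm{Exc}\le6\eta+CR\sqrt{\varepsilon\log(e/\varepsilon)}.$$

For example, $R=\tilde O(d\sqrt T)$ for $d$-dimensional linear bandits (Abbasi-Yadkori et al., 2011). For tabular MDPs with $S$ states, $A$ actions and $H$ steps of reward at most $1/H$, one can take $R=\tilde O(\sqrt{SAHT})$ (Z. Zhang et al., 2024).

When no environment class is known, the model can supply the baseline.

**Corollary 1 (Contextual bandits with an unknown class).** Consider $K$ arms and any number of contexts. Suppose that, given $Z$, every possible environment has probability at least $e^{-d}$. The agent knows $d$ and $\varepsilon$ and can evaluate the model's conditional distributions, but does not know the possible environments. Then it can achieve

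$$\mathrm{Exc}\lesssim\sqrt{K(d+1)T\,\varepsilon\log(e/\varepsilon)}\quad\text{for }\varepsilon\le1,$$

and expected regret at most $\sqrt{KT(d+\varepsilon)}$ for every $\varepsilon>0$.

The second bound is a direct application of SquareCB (Foster and Rakhlin, 2020). It remains informative when the total loss is large and only the loss per round is small.

Cai et al. also raise the problem of training data shaped by earlier decision rules.

**Corollary 2 (Confounded logs).** Suppose $K$-armed logs have at least $2T/\alpha$ rounds. The logging policy may depend on $Z$, $\theta$ and the past, provided it always gives each arm probability at least $\alpha$. If a model of these logs has excess loss $\varepsilon$, then Theorem 2 holds with error $2\varepsilon+4Ke^{-T/4}$. No propensities are needed.

Planning is hard in general. In the setting of the experiments of Cai et al., it can be done efficiently.

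**Theorem 4 (Polynomial time).** Suppose the arms are Bernoulli, the pairs $(Z^{(a)},\mu_a)$ are independent, and the model generates rows independently. Fix $H\ge3$. Let $\varepsilon\in(0,1]$ bound the excess loss on tables with $N=\lceil H\log(H/\varepsilon)\rceil$ entries per row.

There is an algorithm that runs in time $\mathrm{poly}(K,H,1/\varepsilon)$, uses the model only to sample rows before the first round, and has both of these properties:

1. With discount factor $1-1/H$, its expected reward is within $C\sqrt{KH\varepsilon}$ of the Bayes optimum.
2. Its expected regret over the first $H$ rounds is at most $4.31\,\mathrm{OPT}_H+C\sqrt{KH\varepsilon}$, where $\mathrm{OPT}_H$ is the optimum for horizon $H$.

### 5.3 Theory Part III: The bounds are tight

In each lower bound the policy has complete knowledge of the model and unlimited computation.

**Theorem 5 (Independent Bernoulli arms).** Let $K\ge2$ and $640K/T\le\varepsilon\le1$. All distributions below have i.i.d. Bernoulli arms.

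1. There is a model such that every policy has $\mathrm{Exc}\gtrsim\sqrt{KT\varepsilon}$ under some truth for which the excess loss is at most $\varepsilon$.
2. For each $B\in[\sqrt{640KT/\varepsilon},\,T]$ there is a model with the following property. Every policy with $\mathrm{Exc}<KT/(512B)$ when the model is exact has $\mathrm{Exc}\ge\varepsilon B/1024$ under some truth with $\mathrm{Hel}^2\le\varepsilon$.

Part 2 shows that the tradeoff between the two terms of Theorem 2 is unavoidable.

For a class $\mathcal M$ of environments, let $\mathcal M^+$ be obtained by adding two *queries*. These are zero-reward actions with arbitrary outcome distributions. They can be ignored, so worst-case regret bounds for $\mathcal M$ also hold for $\mathcal M^+$.

**Theorem 6 (Every class).** Suppose $\mathcal M$ has minimax regret $R_T\ge64$ at horizon $T$, and $v\ge1/2$ throughout $\mathcal M$. For every $\varepsilon\in(0,1]$ there is a model such that every policy has

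$$\mathrm{Exc}\ge R_T\sqrt\varepsilon/512$$

under some truth on $\mathcal M^+$ for which the excess loss is at most $\varepsilon$.

The condition on $v$ can be arranged by replacing $r$ with $(1+r)/2$. Apply the theorem to $K-2$ arms, using the minimax lower bound of Auer et al. (2002). Together with Theorem 2, this shows that **the minimax excess regret is $\Theta(\sqrt{KT\varepsilon})$ for all $\varepsilon\in(0,1]$**, whenever $4\le K\le T$ and $KT\ge C$.

**Proposition 3 (The logarithm is necessary).** For arbitrarily small $\varepsilon$, there are a horizon $T$, a class with a worst-case baseline of rate $5\sqrt T$, and a model, such that every policy has $\mathrm{Exc}\gtrsim\sqrt{T\varepsilon\log(1/\varepsilon)}$ under some truth with excess loss at most $\varepsilon$.

Assumption 1 cannot simply be dropped. Take two arms whose rewards are independent fair coins. In round one only, one of the arms also displays the entire table, which is worth $(T-1)/4$. If the model gives each arm probability $1/2$ of being that arm and the truth gives $(1\pm\sqrt\varepsilon)/2$, the loss is of order $T\sqrt\varepsilon$.

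## 6 Related work

**Approximate priors and simulators.** The table formulation and the use of offline log-loss are due to Cai et al. (2024). K. Zhang et al. (2025) extend them to contextual bandits, again with cumulative penalty of order $T\sqrt\varepsilon$. Rimon et al. (2022) compare with the Bayes-optimal policy and pay $T$ times the total variation error of the prior. Simchowitz et al. (2021) obtain about $T^2$ times that error for algorithms like Thompson sampling. Sharper results are known for particular Gaussian families (Bastani et al., 2022). We know of no earlier bound for general models that replaces the horizon by the minimax regret.

**Competing with the Bayes-optimal policy.** Sellke and Valiant (2026) show that Thompson sampling with a correct independent prior is 2-competitive for the number of mistakes. We study reward and an incorrect model. Theorem 4 relies on the index theorem of Gittins (1979).

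**Combining and safeguarding learners.** The guard adapts the shifted confidence indices of Lattimore (2015), which Cutkosky et al. (2020) apply to black-box learners. The tradeoff between $u$ and $KT/u$, and the testing argument in Theorem 5, also follow Lattimore. Our bandit monitor is a variant of MOSS (Audibert and Bubeck, 2009). Mohri et al. (2026) safeguard a next-token predictor by switching to a no-regret rule under full information. What we need beyond these works is a coefficient of one on the guarded policy's own capped regret, together with a cost that can be integrated over caps.

**Second-moment arguments.** Variance-sensitive Hellinger inequalities are standard and give horizon-free bounds in imitation learning (Foster et al., 2024). Proposition 2 plays the role of a Bernstein condition (Bartlett and Mendelson, 2006). Here that condition is derived from Bayes optimality.

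## 7 Discussion

For small $\varepsilon$, prediction error costs about a $\sqrt\varepsilon$ fraction of the regret of learning from scratch. The lower bounds also mark a limit of the approach. In the worst case, one nat of total excess loss costs a constant fraction of that regret.

The results have three limitations. Optimal tuning requires a bound on $\varepsilon$. Efficient planning is established only for independent binary arms. Finally, the constants are large, and we report no experiments. Efficient planning with rich outcomes, and an extension to rows that are only finitely exchangeable, remain open.

---

**Overview of Appendices**

- Appendix A: The general reduction
- Appendix B: Monitors and applications
- Appendix C: Lower bounds

## Appendix A. The general reduction

For use in Theorem 4, Appendices A and B.1 allow a weighted objective. There are $N$ rounds with weights $1=w_1\ge\dots\ge w_N>0$. Put $\sigma_s=\sum_{i\le s}w_i$ and $T=\sigma_N$.

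In every sum of rewards or regrets along a run or a row, the $i$th term has weight $w_i$. Monitors report for all $n<N$, the quantity $m_T$ in Definition 1 becomes $m_N$, and the guard tests $\sigma_sU_n>W_s+u$. Since $\sum w_i^2\le T$, we still have $\mathbb EM^2\le T$. The main text is the case $w_i\equiv1$.

### A.1 Proof of Proposition 1

Given $(Z,\theta)$, draw full runs of $\pi$ and of the monitor independently. The guard can be realized by revealing a prefix of each. The weights do not increase, and a thread's own clock never exceeds the real clock. Hence the guard's regret is at most the sum of the regrets of the two prefixes.

Write $\rho=\rho_\pi$, and let $\rho_s\le\rho$ be the regret of the first $s$ rounds of $\pi$. Then

$$|\sigma_sv-W_s-\rho_s|\le M.$$

Let $F=\{\rho>u/4\}\cup\{M>u/4\}$.

*The prefix of $\pi$.* Suppose its last round is number $s+1$. Either $s=0$, or $\sigma_sU_n\le W_s+u$ for some $n$. In both cases $\rho_s\le u+M+L$. This prefix therefore has regret at most

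$$\min\{\rho,\;u+1+M+L\}\le\min\{\rho,2u\}+M\mathbf 1\{M>u/4\}+L\mathbf 1_F.$$

The inequality is clear if $\rho\le2u$. Otherwise $F$ holds, and we use $M+1-u\le M-u/2$.

*The prefix of the monitor.* Outside $F$, the monitor plays only if

$$\sigma_sU_n>W_s+u\ge\sigma_sv+u/2.$$

This implies $U_n>v+u/(128T)$, so the monitor plays at most $\nu$ rounds. In all cases its regret is at most $m_\nu+m_N\mathbf 1_F$.

By conditional independence and Definition 1,

$$\mathbb E[(L+m_N)\mathbf 1_F]\le\frac u{128}\big(\mathbb P(F)+\varepsilon\big).$$

Finally, $\frac u{128}\mathbb P(M>u/4)\le\mathbb E[M;M>u/4]$. Adding the bounds proves the claim. ∎

### A.2 Proof of Proposition 2

For $u\in[u_0,B/2]$, the policy $G_u(\pi)$ has expected regret at least $\mathrm{OPT}$. Also $\min\{\rho_\pi,2u\}=X-(X-2u)_+$. Proposition 1 gives

$$\mathbb E(X-2u)_+\le e_\pi+\frac u{128}\mathbb P(X>u/4)+c(u)+2\,\mathbb E[M;M>u/4]+\varepsilon u.$$

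Integrate over $[u_0,B/2]$. Since $X\le B$ and $\int_0^\infty u\mathbf 1\{X>u/4\}\,du=8X^2$,

$$\tfrac14\mathbb E(X-2u_0)_+^2\le(B/2-u_0)e_\pi+\tfrac1{16}\mathbb EX^2+\Lambda+8T+\tfrac18\varepsilon B^2.$$

Use $X^2\le2(X-2u_0)_+^2+8u_0^2$ and rearrange to get

$$\mathbb EX^2\le(8B-16u_0)\,e_\pi+160BD.$$

Both claims follow, because $4B\le8B-16u_0\le8B$ and the left side is nonnegative. ∎

### A.3 Proof of Theorem 1

Fix a policy $\pi$. Let $f$ be its clipped shortfall, and write $\xi=\xi_\pi$ and $\psi=\min\{\xi^2,B|\xi|\}$. Pointwise,

$$X+\xi-\psi/B\le f\le\rho_\pi+\xi+\psi/B,\qquad f^2\le8X^2+8\psi.$$

The first pair of inequalities uses $(|\xi|-B)_+\le\psi/B$. The last uses $|f|\le2X+2\min\{|\xi|,B\}$.

Take expectations under the real law and apply Proposition 2:

$$\mathrm{OPT}+b+e_\pi-D\le\mathbb Ef\le\mathrm{OPT}+b+\mathrm{Exc}(\pi)+D,\tag{1}$$

$$\mathbb Ef^2\le64B(e_\pi)_++CBD.$$

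For densities $p$ and $q$ we have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Apply this to the real and generated laws, including the independent random seeds, and use Cauchy–Schwarz:

$$|J_B(\pi)-\mathbb Ef|\le2\sqrt{\varepsilon\,\mathbb Ef^2}+2\varepsilon B\le\frac{\mathbb Ef^2}{128B}+130\varepsilon B\le\tfrac12(e_\pi)_++CD.\tag{2}$$

Apply (1) and (2) to both $\pi$ and $\pi_0$, noting that $e_{\pi_0}\le\mathrm{Exc}(\pi_0)$. This gives

$$e_\pi-\tfrac12(e_\pi)_+\le J_B(\pi)-J_B(\pi_0)+\tfrac32\mathrm{Exc}(\pi_0)+CD,$$

and hence

$$(e_\pi)_+\le2\big(J_B(\pi)-J_B(\pi_0)\big)_++3\,\mathrm{Exc}(\pi_0)+CD.$$

Now use Proposition 1 at $u=B/2$, Markov's inequality and Proposition 2:

$$\mathrm{Exc}(G_{B/2}(\pi))\le e_\pi+\frac{\mathbb EX^2}{4B}+CD\le3(e_\pi)_++CD.$$

The last two displays prove the theorem. ∎

## Appendix B. Monitors and applications

If $\gamma\ge1$, any policy that always reports $U_n=1$ has resolution $\gamma$ and cost zero. We therefore construct monitors only for $\gamma<1$.

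### B.1 Proof of Theorem 2

We show that $(CKT,B)$ is admissible. Put $g=\gamma/C_1$ for a large constant $C_1$. After $k$ plays, give arm $a$ the index

$$I_a(k)=\hat\mu_{a,k}+g^{-1/2}k^{-3/4},\qquad I_a(0)=\infty,$$

where $\hat\mu_{a,k}$ is the unweighted sample mean. The monitor plays an arm of largest index and reports that index. Condition on the task, and write $\Delta_a=v-\mu_a$.

*Underestimation.* Let $a^*$ be optimal and $\Phi=\sup_k(v-I_{a^*}(k))_+$. Put $Q_j=\max_{k\le2^{j+1}}k(v-\hat\mu_{a^*,k})$. Splitting $k$ into dyadic ranges gives

$$\Phi\le\sum_{j\ge0}2^{-j}\big(Q_j-g^{-1/2}2^{j/4}\big)_+.$$

Hoeffding's maximal inequality gives $\mathbb P(Q_j>y)\le e^{-y^2/2^j}$, and so $\mathbb E(Q_j-y)_+\le2^{j/2}e^{-y^2/2^j}$. With $z_j=g^{-1}2^{-j/2}$,

$$\mathbb E\Phi\le g\sum_jz_je^{-z_j}\lesssim g.$$

*Play counts.* For $x\in[g,2]$, let $N_a(x)$ be the first $k$ with $I_a(k)\le\mu_a+x$. The bonus is at most $x/2$ once $k\ge2^{4/3}g^{-2/3}x^{-4/3}$. For such $k$, the probability that $I_a(k)>\mu_a+x$ is at most $e^{-kx^2/2}$. Thus

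$$\mathbb EN_a(x)\le1+2^{4/3}g^{-2/3}x^{-4/3}+2x^{-2}\lesssim g^{-2/3}x^{-4/3}.\tag{3}$$

*Resolution.* Every report is at least $v-\Phi$, so $L\le T\Phi$. Arms with $\Delta_a\le2\max\{\Phi,g\}$ contribute at most $2T(\Phi+g)$ to the monitor's regret. Any other arm is played at most $N_a(\Delta_a/2)$ times. By (3), $\Delta_a\mathbb EN_a(\Delta_a/2)\lesssim1/g$ when $\Delta_a>2g$. Therefore

$$\mathbb E[L+m_N]\lesssim gT+K/g.$$

For large enough $C_1$, this is at most $\gamma T$ whenever $g\ge\sqrt{K/T}$. So we can take $u_0=128C_1\sqrt{KT}$ and $\zeta=0$.

*Cost.* Before time $\nu$, arm $a$ is played at most $N_a(\Delta_a+\gamma)$ times. Averaging over the task, a valid cost is

$$c(u)=C\,\mathbb E\sum_a\Delta_a\gamma^{-2/3}(\Delta_a+\gamma)^{-4/3},\qquad\gamma=\frac u{128T}.$$

Each summand is at most $1/\gamma$. When $\Delta_a>0$, its integral over $\gamma$ is $\int_0^\infty z^{-2/3}(1+z)^{-4/3}dz=3$. Hence $u\,c(u)\lesssim KT$ and $\int c(u)\,du\lesssim KT$.

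*Noise.* The variable $\xi_\pi$ is a sum of two terms. The first is the benchmark minus $Tv$. It does not depend on $\pi$, and its second moment is at most the sum of the conditional row variances, which is at most $KT/4$. The second is a mean-zero martingale with variance at most $T/4$.

This verifies Definition 2, and Theorem 1 completes the proof. ∎

### B.2 Proof of Theorem 3

We show that $(CR^2\log(B/R),B)$ is admissible for $B\ge C_0R$.

Put $\ell=\lceil C_1R^2/(T\gamma^2)\rceil$. In epoch $k=0,1,\dots$, the monitor runs a fresh baseline for $n_k=\min\{2^k\ell,T\}$ rounds. Let $V_k$ be its average reward. The monitor reports $\infty$ during epoch $0$ and $V_{k-1}$ during epoch $k\ge1$. Only epochs that start before time $T$ matter.

*Resolution.* Since $R\ge\sqrt T$,

$$\mathbb E[(v-V_k)_+\mid Z,\theta]\le2(1+\zeta_{n_k})R/\sqrt{Tn_k}.$$

Bound $L$ by $T\sum_k(v-V_k)_+$, summed over reported epochs. These have $n_k=2^k\ell$. Bound $m_T$ by the sum of the epoch regrets, using $\sum_k\sqrt{n_k}\lesssim\sqrt T$. Then

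$$\mathbb E[L+m_T\mid Z,\theta]\le\sum_k\lambda_k(1+\zeta_{n_k}),\qquad\sum_k\lambda_k\le CR+C\gamma T/\sqrt{C_1},$$

with deterministic $\lambda_k\ge0$. Choose $C_1$ large, and let $u_0$ be a large multiple of $R$. For $u\ge u_0$ we then have $\sum_k\lambda_k\le\gamma T$. Definition 1 holds with $\zeta=\sum_k\lambda_k\zeta_{n_k}/(\gamma T)$.

*Cost.* Epoch $k\ge1$ starts before $\nu$ only if $V_{k-1}>v+\gamma$. By Azuma–Hoeffding and $\ell\gamma^2\ge1$, this has conditional probability at most $e^{-2^k}$. Epochs are independent given the task, so

$$\mathbb Em_\nu\le2R\sqrt{\ell/T}\Big(1+\sum_{k\ge1}2^{k/2}e^{-2^k}\Big)\lesssim R^2/u.$$

Integration gives part 1 of Definition 2.

*Noise.* The mean of $\xi_\pi$ does not depend on $\pi$, as in B.1. Let $\rho_{\min}$ be the smallest regret among the three benchmark runs. Then $|\xi_\pi|$ is at most $\rho_{\min}$ plus the absolute values of four martingales, each of variance at most $T/4$.

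Given the task, Markov's inequality gives $\mathbb P(\rho_{\min}>x)\le((1+\zeta_T)R/x)^3$. Thus $\mathbb E[\xi_\pi^2\mid Z,\theta]\lesssim(1+\zeta_T)^2R^2$. Use this bound when $\zeta_T\le1$ and its square root otherwise:

$$\mathbb E\min\{\xi_\pi^2,B|\xi_\pi|\}\lesssim R^2+\varepsilon BR.$$

This gives part 2 when $C_0$ is large. Substituting the stated $B$ into Theorem 1 completes the proof. ∎

### B.3 Proofs of the corollaries

**Corollary 1.** We use Lemma 3 of Foster and Rakhlin (2020). For every $\hat f\in[0,1]^K$ and $\lambda>0$, there is a distribution $p$ on arms such that every $f\in[0,1]^K$ satisfies

$$\sum_ap_a\big(\max_{a'}f_{a'}-f_a\big)\le\frac{2K}\lambda+\frac\lambda4\sum_ap_a(\hat f_a-f_a)^2.$$

The baseline plays this distribution. It takes $\hat f$ to be the model's mean rewards given $Z$, its own history and the current context.

Given $Z$, let $P_\theta$, $P$ and $\hat P$ be the laws of its $n$-round transcript under the environment, the true mixture and the model. By Pinsker's inequality and the chain rule, its conditional expected regret is at most

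$$2Kn/\lambda+(\lambda/8)\,\mathrm{KL}(P_\theta\|\hat P).\tag{4}$$

Since $P\ge e^{-d}P_\theta$, we have $\mathrm{KL}(P_\theta\|\hat P)\le d+\mathbb E_\theta\log(P/\hat P)$. By data processing, the average of the right side is at most $d+\varepsilon$. Optimizing $\lambda$ in (4) gives the second claim.

For the first claim, put $\zeta_n=\mathbb E_\theta(\log(P/\hat P)-1)_+$. The inequality $z(\log z-1)_+\le z\log z-z+1$ gives $\mathbb E\zeta_n\le\varepsilon$. With $\lambda=4\sqrt{Kn/(d+1)}$, the bound (4) is at most $(1+\zeta_n)\sqrt{K(d+1)n}$. Apply Theorem 3. ∎

**Corollary 2.** Turn a log into a table by keeping the first $T$ outcomes of each arm, padding arbitrarily if needed. A real log can be produced by reading successive entries of rows that are i.i.d. given the task. The extracted table then equals the true table unless some arm has fewer than $T$ plays.

By a Chernoff bound, this has probability at most $Ke^{-T/4}$. The claim follows from data processing, the Hellinger triangle inequality and $\mathrm{Hel}^2\le2\,\mathrm{TV}$. ∎

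### B.4 Proof of Theorem 4

Use the weights $w_t=\beta^{t-1}$ for $t\le N$, where $\beta=1-1/H$. Then $T\le H$, and later rounds have total weight $H\beta^N\le\varepsilon$.

*Step 1: Fit a prior to generated rows.* For each arm, let $q^*$ and $\hat q$ be the real and generated laws, given $Z$, of the number of ones in its row. Generate $\lceil KN/\varepsilon\rceil$ rows, and let $\bar q$ be the empirical law of their counts. Then

$$\mathbb E\,\mathrm{Hel}^2(\bar q,\hat q)\le\mathbb E\chi^2(\bar q\|\hat q)\le\varepsilon/K.$$

Consider mixtures of binomials whose means lie on a grid of mesh at most $\varepsilon/(KN)$. Find one, $\tilde q$, that minimizes $\mathrm{Hel}^2(\bar q,\cdot)$ to within $\varepsilon/K$. This is a convex program of polynomial size.

Rounding the true prior to the grid moves $q^*$ by at most $2\varepsilon/K$ in $\mathrm{Hel}^2$. The triangle inequality gives

$$\mathbb E\,\mathrm{Hel}^2(\tilde q,q^*)\lesssim\mathbb E\,\mathrm{Hel}^2(\hat q,q^*)+\varepsilon/K.$$

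Let $\tilde p$ be the product of the fitted priors, and regard the sampling randomness as part of $Z$. Counts are sufficient for exchangeable binary rows, and $\mathrm{Hel}^2$ is subadditive over products. So $\tilde p$ is a model with Hellinger error $O(\varepsilon)$.

*Step 2: Plan.* Under $\tilde p$, each arm is a Markov reward process whose state is its numbers of plays and successes. Make states with $N$ plays absorbing, with reward zero. The Gittins index policy $\pi$ maximizes the discounted reward (Gittins, 1979). Its indices are computable in time polynomial in the number of states (Varaiya et al., 1985). Its excess regret under $\tilde p$ for our truncated weights is at most $\varepsilon$.

The distribution $\tilde p$ itself satisfies Assumption 1. We can therefore apply (1) and Proposition 2 with $\tilde p$ as both truth and model. For every $\pi_0$, they give

$$J_B(\pi)-J_B(\pi_0)\le\varepsilon+CKT/B.$$

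*Step 3: Deploy.* Use $G_{B/2}(\pi)$ with $B=C_0\sqrt{KT/\varepsilon}$, and play arbitrarily after round $N$. Theorem 1, with truth $p^*$ and model $\tilde p$, proves part 1.

For part 2, restarting the optimal $H$-round policy every $H$ rounds has discounted regret at most $\mathrm{OPT}_H/(1-e^{-1})$. The first $H$ weights are at least $e^{-1}$. The claim follows from $e^2/(e-1)<4.31$. ∎

## Appendix C. Lower bounds

In each construction the model and the truths differ only in the prior on environments. By data processing, it suffices to bound the divergence between priors.

### C.1 Proof of Theorem 5

Let $Z$ label each arm safe or risky by an independent fair coin. Safe arms have mean $1/2$. Under $p_q$, each risky arm is independently *good*, with mean $1/2+\Delta$, with probability $q$. Otherwise it has mean $1/2-\Delta$.

Set $q=\varepsilon/(2K)$. Suppose that $\Delta\le1/4$ and $A:=q\Delta^2T\ge20$. We claim that every policy satisfies

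$$\mathrm{Exc}_{p_0}\ge\frac K{2048\Delta}\qquad\text{or}\qquad\mathrm{Exc}_{p_q}\ge\frac{KA}{128\Delta}.\tag{5}$$

With probability at least $1/4$, there are $m\ge K/2$ risky arms and at least one safe arm. Condition on such a $Z$.

*The optimum.* Under $p_0$ it is zero. Under $p_q$, try the risky arms in turn. Drop an arm when its failures exceed its successes by $h=\lceil1/\Delta\rceil$, and play a safe arm once all are dropped.

A bad arm is played at most $h/(2\Delta)$ times in expectation, costing at most $h$. A good arm is ever dropped with probability at most $e^{-4\Delta h}$. So the optimum is at most

$$mh+mqe^{-4}\Delta T\le(m/\Delta)(2+Ae^{-4})\le mA/(8\Delta).$$

*An arbitrary policy.* Suppose its regret under $p_0$ is below $m/(128\Delta)$. Then the play counts of the risky arms satisfy $\frac1m\sum_a\mathbb E_0N_a\le1/(128\Delta^2)$.

Let $\mathbb E_a$ refer to the environment in which only $a$ is good. The KL divergence between the two Bernoulli laws is at most $16\Delta^2$. Pinsker's inequality gives

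$$\mathbb E_aN_a\le\mathbb E_0N_a+T\sqrt{8\Delta^2\mathbb E_0N_a}.$$

The average over risky arms is at most $T/2$. Each of these $m$ environments has probability at least $q/2$ under $p_q$. The regret under $p_q$ is therefore at least $mA/(4\Delta)$, and the excess is at least $mA/(8\Delta)$.

One of the two alternatives holds on a set of $Z$ of probability at least $1/8$. Conditional excess regret is always nonnegative, so (5) follows.

For part 1, take the model $p_q$ and $\Delta=\sqrt{40K/(\varepsilon T)}$. Both truths are allowed, since $\mathrm{KL}(p_0\|p_q)\le2Kq=\varepsilon$. For part 2, take the model $p_0$ and $\Delta=B/(4T)$, and use $\mathrm{Hel}^2(p_q,p_0)\le2Kq$. ∎

### C.2 Proof of Theorem 6

There are finitely many deterministic policies. By the minimax theorem, some prior on $\mathcal M$ has optimal expected regret at least $\frac{63}{64}R_T$. Fix it, and put $\bar v=\mathbb Ev\ge1/2$ and $\kappa=R_T/64\ge1$.

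Let $I\in\{1,2\}$ be independent of $\theta$. Each play of a query returns a message with probability $1/\kappa$ and a blank otherwise. A message from query $I$ names an optimal action. A message from the other query says only that it is the wrong query.

The model makes $I$ uniform. The two truths have $\mathbb P(I=1)=1/2\pm\delta$, where $\delta=\sqrt\varepsilon/2$. Each has excess loss at most $4\delta^2=\varepsilon$.

Call a policy *ordered* if it does not use query 2 before receiving a message. Let $g(q)$ be the least expected regret of an ordered policy when $\mathbb P(I=1)=q$. As a minimum of affine functions, $g$ is concave.

At $q=1/2$, ordering costs nothing. Any policy can send all its early queries to query 1, and swap the labels afterwards if the first message answered a request for query 2.

Every policy therefore has regret at least $g(1/2)$ on average over the two truths. By symmetry, each truth has optimum at most $g(1/2+\delta)$. Under one of them, concavity gives

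$$\mathrm{Exc}\ge g(1/2)-g(1/2+\delta)\ge2\delta\,\big(g(0)-g(1/2)\big).\tag{6}$$

Querying in order until an optimal action is named shows that $g(1/2)\le\frac32\kappa\bar v$ and $g(0)\le2\kappa$.

It remains to bound $g(0)$ from below. Take an optimal ordered policy for $q=0$, and let $E$ be the event that an optimal action is named. This requires at least two messages. Given $\theta$, the expected number of queries is $\kappa$ times the expected number of messages, and each query costs $v$. Thus

$$g(0)\ge2\kappa\,\mathbb E[v\mathbf 1_E]\ge2\kappa\big(\bar v-\mathbb P(E^c)\big).$$

An agent without queries can imitate this policy until $E$ occurs. It simulates the blanks, the wrong-query messages and the time of $E$, and plays arbitrarily in query rounds. When $E$ occurs it switches to a minimax policy for $\mathcal M$. By the choice of prior,

$$\tfrac{63}{64}R_T\le g(0)+\mathbb P(E)R_T.$$

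Hence $\mathbb P(E^c)\le3/64$, and

$$g(0)-g(1/2)\ge\kappa\,(\bar v/2-3/32)\ge\kappa/8.$$

Substituting into (6) gives $R_T\sqrt\varepsilon/512$. ∎

### C.3 Proof of Proposition 3

Fix a large integer $k$. Put $\varepsilon=k16^{-k}$ and $x_j=2^j$ for $k<j\le2k$. Take $T$ large in terms of $k$, and $m$ large in terms of $T$.

*The class.* There are $m$ ordinary arms, and two zero-reward queries $(j,1)$ and $(j,2)$ for each scale $j$. In the null environment every ordinary arm pays $1/2$. Any other environment has a scale $j$, one special arm paying $1/2+x_j/\sqrt T$, and a nonempty set $\mathcal D\subseteq\{1,2\}$.

Query $(j,i)$ is answered with probability $x_j/\sqrt T$. The answer names the special arm if the environment has scale $j$ and $i\in\mathcal D$. Otherwise the answer is "no".

For horizon $n$, a baseline obtains answers to both queries at every scale with $x_j\ge\sqrt{T/n}$. It then plays the named arm, or any ordinary arm if none was named. The queries cost at most $4\sqrt n$, and a missed special arm costs at most $\sqrt n$.

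*The priors.* The model gives scale $j$ probability $x_j^{-2}$ and gives the remaining mass to the null. The special arm is uniform. The set $\mathcal D$ equals $\{1,2\}$, $\{1\}$ or $\{2\}$ with probabilities $0.8$, $0.1$ and $0.1$.

A truth changes the last two probabilities to $0.1(1\pm x_j4^{-k})$, with the sign chosen separately for each $j$. Its $\chi^2$ divergence from the model is $0.2k16^{-k}\le\varepsilon$. The model is the average of the truths.

*An arbitrary policy.* Let $s_j\in\{0,1,2\}$ count the distinct scale-$j$ queries answered during a run in the null environment. These cost at least $\mathbb Es_j\,\sqrt T/(2x_j)$.

Couple this run with a run in a scale-$j$ environment. If no answered query lies in $\mathcal D$ and the special arm is never played, the runs coincide and the regret is at least $x_j\sqrt T$. Under the model, the first condition has probability $1$, $0.1$ or $0$ when $s_j$ is $0$, $1$ or $2$. The second has probability at least $1-T/m$, independently given the null run.

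The null has probability at least $1-4^{-k}$. Minimizing over each $s_j$ shows that the regret under the model is at least

$$0.6\,(1-4^{-k}-T/m)\sum_j\sqrt T/x_j.$$

*The optimum.* An agent that knows the signs can obtain one answer per scale, from the more informative query. Its regret is at most

$$\sum_j\frac{\sqrt T}{x_j}\big(0.6-0.1x_j4^{-k}\big)+O(4^k).$$

Since $\sum_j1/x_j\le2^{-k}$, the excess averaged over the truths is at least $0.05k4^{-k}\sqrt T$ for large $k$, $T$ and $m$. This is of order $\sqrt{T\varepsilon\log(1/\varepsilon)}$. ∎
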